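# The attainable order of Bartlett-type corrections in semiparametric models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate a confidence region can be made while it remains equivalent to the empirical likelihood region based on the true influence function. The model for the i.i.d. observations is arbitrary, except that the influence function has uniformly bounded moments of all orders and its normalized sum can be approximated by a statistic at some polynomial rate. Equivalence is also required at a polynomial rate. Errors are uniform over the model and are measured up to arbitrarily small powers of $n$, and a vanishing randomization is allowed.

We prove that the expectation of the ratio, its coverage at a single level and its whole distribution can all be corrected to the same order and no further. This is the order to which the squared bias of any preliminary statistic can be reproduced by the expectation of a negligible one. A corresponding formula holds for regions of any regular shape. Under boundedness and richness conditions, we compute the order for orthogonal estimating equations whose nuisance parameters are Hölder regression functions. We also exhibit a function of two means for which one-sided accuracy stops at $n^{-1/2}$, although two-sided accuracy of every order is attainable.

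*Keywords:* Bartlett correction; coverage error; empirical likelihood; Hermite polynomials; minimax lower bound; no-bias condition; semiparametric models

## 1. Introduction

A likelihood ratio has the property, found by Bartlett (1937) and Lawley (1956), that correcting its expectation corrects its distribution. DiCiccio *et al.* (1991) showed that the empirical likelihood ratio of Owen (1990) shares this property for smooth functions of means, where the coverage error falls from $O(n^{-1})$ to $O(n^{-2})$. Chen and Cui (2006) allowed finite-dimensional nuisance parameters, and He and Lam (2021) treated von Mises functionals.

Bertail (2006) examined how much of this survives in semiparametric models. He obtained the correction when the influence function involves no unknown other than the parameter of interest. He did not expect it to hold in general (his Remark 2.4), and he singled out the bias of the estimated influence function as the important quantity (his Remark 3.2).

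The first-order theory has since been developed by Hjort *et al.* (2009) and Bravo *et al.* (2020). Higher-order results concern particular statistics, such as kernel estimators of average derivatives (Nishiyama and Robinson 2000, 2005; Cattaneo *et al.* 2024) and treatment effect estimators (Qiu 2025). Hall and Jing (1995) introduced a minimax view of coverage error, which Calonico *et al.* (2022) pursued within a class of local polynomial intervals. At first order, Klaassen (1987) proved that a no-bias condition is necessary as well as sufficient for efficient estimation. We know of no published counterpart that tells, for a general model, which orders of accuracy some method can reach.

Section 2 gives such a criterion. We assume that the influence function has moments of all orders and that the first-order approximation holds uniformly at some polynomial rate. We consider all statistics, possibly randomized, that satisfy an approximation of this kind. Among them, on the scale of powers of $n$, the distribution of the ratio can be corrected exactly as far as its expectation can. For a region of any regular shape, the attainable order is read from the Taylor expansion of its Gaussian power function, and a single statistic nearly attains it for all shapes. We need neither Cramér's condition, nor higher derivatives of the functional, nor an Edgeworth expansion for the preliminary statistic.

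Section 3 evaluates the order for estimating equations with smooth regression functions as nuisance parameters. Section 4 gives examples. For a mean with missing binary responses, covariates of dimension $d$ and smoothness indices $s_1,s_2$ with $s_1+s_2>d/2$, the Bartlett rate $n^{-2}$ is attainable if $s_1+s_2>3d/2$ and unattainable if $s_1+s_2<3d/2$. Another example shows that two-sided corrections of every order may exist even though the order of the bias cannot be improved. The longer proofs are collected in Section 5.

## 2. Corrections in a general model

### 2.1. Roots, ratios and exponents

Let $W_1,W_2,\ldots$ be i.i.d. with law $P\in\mathcal P$, and let $\theta=T(P)\in\mathbb R^q$. With each $P$ we associate a standardized influence function $\iota_P$, usually the efficient one, such that

$$P\iota_P=0,\qquad P\iota_P\iota_P'=I_q,\qquad \sup_{P\in\mathcal P}P|\iota_P|^h<\infty\quad\text{for every }h.$$

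Put $Z_n=n^{-1/2}\sum_{i\le n}\iota_P(W_i)$.

By a *statistic* we mean, for each value of $\theta$, a measurable function of the data and possibly of an independent variable with known law. Under $P$ it is evaluated at $\theta=T(P)$. **All order symbols are uniform in $P\in\mathcal P$.** We write $U_n=O_*(a_n)$ if $(\mathrm E|U_n|^h)^{1/h}=O(a_n)$ for every $h$. We call $U_n$ *negligible* if $U_n=O_*(n^{-c})$ for some $c>0$. The symbol $O(n^{-\infty})$ means $O(n^{-K})$ for every $K$.

**Definition 2.1.** *A statistic $R_n$ based on $n$ observations is a root if $R_n-Z_n$ is negligible. A statistic $\Lambda_n$ is a ratio if $\Lambda_n-|Z_n|^2$ is negligible.*

The empirical likelihood statistic based on the true influence function is

$$2\sup_\lambda\sum_{i\le n}\log\{1+\lambda'\iota_P(W_i)\}.$$

By the usual expansion (Owen 1990), once truncated at $n$ it differs negligibly from $|Z_n|^2$. Ratios are therefore the feasible versions of this statistic, and by contiguity their tests have the same local power. A Bartlett factor or a bootstrap critical value that differs negligibly from its limit can be absorbed into the ratio.

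We make one assumption.

**(C0)** There exists a root $S_n$.

This is the approximation behind Theorem 3.1 of Bertail (2006), strengthened to hold uniformly, in all moments and at some polynomial rate, however slow. We fix such a root and denote its bias by

$$\mu_n=\mu_n(P)=\mathrm E_PS_n .$$

Let $\Gamma$ be standard normal in $\mathbb R^q$, with law $\Phi$ and density $\phi$. For a polynomial $H$ put $H^\flat(z)=\mathrm EH(z+\mathrm i\Gamma)$. Thus $(t^\nu)^\flat$ is the Hermite polynomial $\mathrm{He}_\nu$, linear forms are unchanged, and $(|t|^2)^\flat=|z|^2-q$. For a Borel function $g$ of polynomial growth,

$$\mathrm Eg(\Gamma+t)=\mathrm Eg(\Gamma)+\sum_{j\ge1}H^g_j(t),\qquad H_j^g(t)=\sum_{|\nu|=j}\frac{t^\nu}{\nu!}\,\mathrm E\{g(\Gamma)\mathrm{He}_\nu(\Gamma)\}.\tag{1}$$

We write $H_j^A$ when $g$ is the indicator of $A$. A Borel set $A$ is *regular* if the $\varepsilon$-neighbourhood of its boundary has $\Phi$-measure $O(\varepsilon)$. Convex sets are regular. A root and a set $A$ define the confidence region $\{\theta:R_n(\theta)\in A\}$.

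**Definition 2.2.** *Let $A$ be regular and let $H$ be a homogeneous polynomial of positive degree.*

1. *$\rho(A)$ is the supremum of the $r$ for which some root satisfies $P(R_n\in A)=\Phi(A)+O(n^{-r})$.*
2. *$\beta(H)$ is the supremum of the $r$ for which some statistic $G_n$ based on $n$ observations, with $G_n-H^\flat(Z_n)$ negligible, satisfies $\mathrm EG_n=O(n^{-r})$.*
3. *$\sigma(H)$ is the supremum of the $r$ for which some negligible statistic $V_n$, based on a fixed multiple of $n$ observations, satisfies $\mathrm EV_n=H(\mu_n)+O(n^{-r})$.*

The first exponent measures the best coverage accuracy. The second measures how well a single expectation can be corrected. The third measures how well a polynomial in the bias can be estimated with negligible noise. We have $\beta(0)=\sigma(0)=\infty$.

### 2.2. The main theorem

The following three lemmas assume (C0) and are proved in Section 5.

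**Lemma 2.1.** *In each degree the sets $\{H:\sigma(H)\ge r\}$ are vector spaces. Moreover, $\sigma(HH')\ge\sigma(H)+\sigma(H')$ and $\beta(H)\le\sigma(H)$.*

**Lemma 2.2.** *For every regular $A$ and every $j\ge1$, we have $\rho(A)\le\beta(H^A_j)$.*

**Lemma 2.3.** *For all $K,\delta>0$ there is a root $R_n^*$ with the following property. If $g$ is a Borel function with $|g(x)|\le(1+|x|)^h$, then*

$$|\mathrm Eg(R_n^*)-\mathrm Eg(\Gamma)|\le C_h\,n^{-\min\{K,\ \inf_j\sigma(H_j^g)\}+\delta},\tag{2}$$

*where $C_h$ does not depend on $g$, $P$ or $n$.*

**Theorem 2.1.** *Assume* (C0). *Then $\beta(H)=\sigma(H)$ for every homogeneous $H$ of positive degree, so that $\sigma$ does not depend on the choice of $S_n$. For every regular set $A$,*

$$\rho(A)=\inf_{j\ge1}\beta(H_j^A).\tag{3}$$

*Given $K,\delta>0$, a single root has coverage error $O(n^{-\min\{K,\rho(A)\}+\delta})$ for all regular $A$ simultaneously.*

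*Proof.* For $g=H^\flat$, the series (1) reduces to $H$. Taking $G_n=H^\flat(R_n^*)$ in (2) gives $\beta(H)\ge\sigma(H)$, and Lemma 2.1 gives equality. Applied to indicators, (2) then shows that $\rho(A)\ge\inf_j\beta(H_j^A)$. Lemma 2.2 is the reverse inequality. The last assertion is now (2). □

For balls, the theorem extends Bartlett's principle to every order and to every model satisfying (C0).

**Corollary 2.1.** *Assume* (C0) *and fix $\alpha\in(0,1)$. For each of the following statements, the supremum of the $r$ for which it holds equals $\beta(|t|^2)$.*

1. *Some ratio has expectation $q+O(n^{-r})$.*
2. *Some ratio satisfies $P\{\Lambda_n\le\chi^2_{1-\alpha}(q)\}=1-\alpha+O(n^{-r})$.*
3. *The law of some ratio is within $O(n^{-r})$ of $\chi^2(q)$ in total variation.*
4. *Some negligible statistic, based on a fixed multiple of $n$ observations, has expectation $|\mu_n|^2+O(n^{-r})$.*

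*Every half-space with normal $u$ has exponent $\beta(u't)$, and $\beta(|t|^2)\ge2\min_i\beta(t_i)$.*

*Proof.* Statements 1 and 4 define $\beta(|t|^2)$ and $\sigma(|t|^2)$.

The squared norm of a root is a ratio. Conversely, let $\Lambda_n$ be a ratio. The vector of length $(\Lambda_n^+)^{1/2}$ in the direction of $S_n$ (any fixed direction if $S_n=0$) is within $|\Lambda_n-|S_n|^2|^{1/2}$ of $S_n$, so it is a root. Statement 2 therefore defines $\rho(A)$ for a centred ball $A$.

For radial $g$, the odd terms in (1) vanish and $H^g_{2i}$ is a multiple of $|t|^{2i}$. By Lemma 2.1, $\sigma(|t|^{2i})\ge\sigma(|t|^2)$. For a ball, $H_2^A\ne0$, because $\mathrm E\{(|\Gamma|^2-q)1_A(\Gamma)\}<0$. Hence (3) settles statement 2.

Statement 3 implies statement 2. In the other direction, apply (2) to all radial indicators and take $\Lambda_n=|R_n^*|^2$.

For a half-space, $H_j^A$ is a multiple of $(u't)^j$ and $H_1^A\neq0$. The remaining claims follow from (3) and Lemma 2.1. □

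**Remark 2.1.** In a dominated model the exponents have a formula that involves no optimization over procedures. Put

$$e_n(c,\ell)=\sup_\pi\left\{\int H(\mu_n(P))\,\pi(\mathrm dP)-n^{-c}\left\|\int P^{\otimes\ell n}\pi(\mathrm dP)\right\|\right\}.$$

Here $\|\cdot\|$ is the total variation norm, and $\pi$ ranges over finitely supported signed measures of norm at most one that are carried by a single level set of $T$. Then

$$\beta(H)=\sup_{c>0,\ \ell\in\mathbb N}\ \liminf_{n\to\infty}\frac{-\log e_n(c,\ell)}{\log n}.$$

Indeed, for small $c$, truncating a negligible $V_n$ at $\pm n^{-c}$ changes its mean by $O(n^{-\infty})$, and any randomization can then be integrated out. The set $\{|V|\le n^{-c}\}$ is convex and weak* compact in $L^\infty$. The function $\int\{H(\mu_n)-\mathrm E_PV\}\,\mathrm d\pi$ is affine in each of $V$ and $\pi$, and continuous in $V$. The minimax theorem of Fan (1953) allows the minimum over $V$ and the supremum over $\pi$ to be exchanged on each level set, which gives the formula. Donoho and Liu (1991) and Polyanskiy and Wu (2019) use dualities of this type for estimation risk.

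**Remark 2.2.** Corollary 2.1 does not say that rescaling a given ratio by its mean is enough. That is false even for close relatives of empirical likelihood (Baggerly 1998). We use the mean-corrected ratio on subsamples to estimate $|\mu_m|^2$, and then apply small polynomial transformations to a normalized sum of block roots. Polynomial corrections and their iteration are classical (Hall 1983; Beran 1987; Cordeiro and Ferrari 1991). What is new here is the identification of the terms that can be removed, and the proof that no root removes the others.

**Remark 2.3.** At every $\theta$, true or not, $R_n^*(\theta)$ differs from the normalized sum of block roots by at most $o(1)(1+|\Gamma|)$. The one auxiliary normal vector $\Gamma$ takes the place of Cramér's condition. The construction proves existence and is not tuned for moderate samples. We do not decide whether the supremum defining $\rho(A)$ is attained.

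## 3. Estimating equations with smooth nuisance functions

We now compute the exponents for M-estimation with nuisance regressions, a setting considered in Example 4 of Bertail (2006). Each observation $W$ contains a covariate $X\in[0,1]^d$. The parameter satisfies

$$\mathrm E_P\,\psi(W,\theta,\eta_P(X))=0,$$

where $\psi$ takes values in $\mathbb R^q$ and $\eta_P=(\eta_1,\ldots,\eta_p)$. For a multi-index $\nu$, define

$$B_{\nu,P}(x)=\mathrm E_P\{\partial_e^\nu\psi(W,\theta,e)\mid X=x\}\big|_{e=\eta_P(x)} .$$

The following conditions hold with constants that do not depend on $P$.

**(C1)** The density of $X$ is bounded away from zero and infinity. We have $\eta_j(X)=\mathrm E(U_j\mid X)/\mathrm E(\tilde U_j\mid X)$ for known bounded functions $U_j,\tilde U_j$ of $W$, and the denominators are bounded below by a positive constant.

**(C2)** Each $\eta_j$ lies in a fixed ball of the Hölder space $C^{s_j}$, with $s_j>0$.

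**(C3)** The function $\psi(w,\theta,e)$ and each of its derivatives in $e\in\mathbb R^p$ are bounded. The covariance matrix $\Sigma_P$ of $\psi(W,\theta,\eta_P(X))$ has eigenvalues bounded away from zero, and $\iota_P(W)=\Sigma_P^{-1/2}\psi(W,\theta,\eta_P(X))$. The equation is orthogonal, in the sense that $B_{\nu,P}=0$ for $|\nu|=1$.

No smoothness of the covariate density is required. Put

$$\gamma=\min\left\{\frac{\nu_1s_1+\cdots+\nu_ps_p}{d}:\ |\nu|\ge2,\ B_{\nu,P}\text{ is not a.e. zero for some }P\in\mathcal P\right\},$$

with $\gamma=\infty$ if there is no such $\nu$. The last condition says that the nuisance functions can vary while $\theta$ stays fixed.

**(C4)** For some $\nu$ attaining the minimum, there is $P_0\in\mathcal P$ under which $X$ is uniform and $B_{\nu,P_0}$ is not a.e. zero. There is a function $L(w,y)$, defined for $y$ near $0\in\mathbb R^p$, with each derivative in $y$ bounded, $L(w,0)=1$ and $\mathrm E_{P_0}\{L(W,y)\mid X\}=1$. Whenever the functions $h_j$ have integral zero and sufficiently small $C^{s_j}$ norms, the law $\mathrm dP_h=L(w,h(x))\,\mathrm dP_0$ belongs to $\mathcal P$ and satisfies

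$$T(P_h)=T(P_0),\qquad\eta_{P_h}=\eta_{P_0}+h.$$

**Theorem 3.1.** *Assume* (C1)–(C3) *and $\gamma>1/2$. Then* (C0) *holds, and $\beta(H)\ge j(\gamma-\frac12)$ for every homogeneous $H$ of degree $j\ge1$.*

*If* (C4) *also holds, there is equality whenever $H(b)\ne0$ for some vector*

$$b=\Sigma_{P_0}^{-1/2}\int_{Q_0}B_{\nu,P_0}(x)\,\mathrm dx,\qquad Q_0\text{ a dyadic cube}.$$

*In particular, the four exponents of Corollary 2.1 then equal $2\gamma-1$. If in addition $q=1$, a regular set with $0<\Phi(A)<1$ has $\rho(A)=j(\gamma-\frac12)$, where $j$ is the first index with $H_j^A\ne0$.*

**Remark 3.1.** The coefficients $B_{\nu,P}$ measure the failure of $\psi$ to stay unbiased at a wrong nuisance value. They are related to the mixture curvature of Amari and Kawanabe (1997) and to the higher-order orthogonality of Mackey *et al.* (2018). For doubly robust functionals, efficient estimation under $\gamma>1/2$ with a rough covariate density is due to Liu *et al.* (2017). Our lower bound uses local perturbations of the kind found in Birgé and Massart (1995) and Robins *et al.* (2009). We keep them within one level set of $T$ and differentiate $j$ times in a mixing proportion.

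## 4. Examples

**Example 1** *Centre of symmetry.* Let each $P$ be symmetric about $\theta$, and let $\iota_P$ be its standardized location score, subject to the moment condition of Section 2.1. Suppose that some estimator based on $u$ observations satisfies $\mathrm E\int|\hat\iota_u-\iota_P|^h\,\mathrm dP=O(u^{-ch})$ for some $c>0$ and every $h$.

Compute this estimator from $\lfloor\sqrt n\rfloor$ observations and take its odd part about $\theta$. Its normalized sum over the remaining observations is a root with $\mu_n=0$. All exponents are therefore infinite, however small $c$ may be.

**Example 2** *A mean with responses missing at random.* Let $W=(X,\Delta,\Delta Y)$, with $\Delta$ and $Y$ binary. Put

$$\eta_1(X)=P(\Delta=1\mid X),\qquad \eta_2(X)=\mathrm E(Y\mid X,\Delta=1),\qquad\theta=\mathrm E\eta_2(X).$$

Let $\mathcal P$ consist of all laws whose covariate density lies in $[1/2,2]$ and for which $\eta_j$ takes values in $[1/4,3/4]$ and has $C^{s_j}$ norm at most one. The efficient estimating function is

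$$\psi=\Delta(Y-e_2)/e_1+e_2-\theta,$$

which we cut off smoothly for $e$ away from $[1/4,3/4]^2$. Replacing $\eta$ by $e$ changes its conditional mean by $(\eta_1-e_1)(\eta_2-e_2)/e_1$. Hence $\gamma=(s_1+s_2)/d$. Condition (C4) holds with $\nu=(1,1)$, uniform $X$ and $\eta_{P_0}\equiv(1/2,1/2)$.

For $s_1+s_2>d/2$, the optimal one-sided and two-sided exponents are thus

$$\frac{s_1+s_2}{d}-\frac12\qquad\text{and}\qquad\frac{2(s_1+s_2)}{d}-1 .$$

The threshold $3d/2$ for the Bartlett rate is three times the first-order threshold $d/2$.

**Example 3** *Bartlett correction without bias reduction.* Let $\mathcal P$ consist of the laws on $\mathbb R^2$ with covariance at least $I/2$ and $\mathrm E|W|^h\le M_h$ for all $h$. The constants are large enough that $\mathcal P$ contains $N(y,I)$ for $|y|\le1$. Writing $(m_1,m_2)$ for the mean, let

$$T(P)=m_1-m_2|m_2| .$$

This is a continuously differentiable function of means, with its usual influence function. We show in Section 5.5 that (C0) holds and that

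$$\beta(t)=\tfrac12,\qquad\beta(t^2)=\infty .\tag{4}$$

No root has bias or one-sided coverage error $O(n^{-r})$ with $r>1/2$. Yet for every $K$ some ratio is within $O(n^{-K})$ of $\chi^2(1)$ in total variation.

The reason is that $y|y|$ is not smooth, whereas its square is. The inequality in Corollary 2.1 can therefore be strict, and the size of the bias alone does not decide whether a Bartlett-type correction exists.

## 5. Technical details

Randomized statistics computed on different blocks always use independent auxiliary variables. By Rosenthal's inequality, $Z_n=O_*(1)$ and $Z_n-Z_{n'}=O_*(\{(n-n')/n\}^{1/2})$ for $n/2\le n'\le n$.

### 5.1. Proof of Lemma 2.1

The first claim follows by taking linear combinations.

Let $H$ have degree $j$, and let $\tilde H$ be the symmetric $j$-linear form with $\tilde H(t,\ldots,t)=H(t)$. Take $j$ disjoint blocks of size $n$, indicated by superscripts. The statistic

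$$\hat H=\tilde H(S_n^{(1)},\ldots,S_n^{(j)})$$

is $O_*(1)$ and has expectation $H(\mu_n)$.

Let $V$ and $V'$ be negligible statistics. Computing all factors on disjoint blocks, put $V''=V\hat H'+\hat HV'-VV'$. This statistic is negligible, and

$$(HH')(\mu_n)-\mathrm EV''=\{H(\mu_n)-\mathrm EV\}\{H'(\mu_n)-\mathrm EV'\}.$$

This proves the product inequality.

For the last claim, start from the polarization identity

$$j!\,\tilde H(z_1,\ldots,z_j)=\sum_{\emptyset\ne I\subset\{1,\ldots,j\}}(-1)^{j-|I|}H\Big(\sum_{i\in I}z_i\Big).$$

Replace $z_i$ by $z_i+\mathrm i\Gamma_i$, with independent standard normal $\Gamma_i$, and take expectations. The left side is unchanged, so

$$j!\,\tilde H(z_1,\ldots,z_j)=\sum_{I}(-1)^{j-|I|}|I|^{j/2}H^\flat\Big(|I|^{-1/2}\sum_{i\in I}z_i\Big).\tag{5}$$

Suppose that $G_n-H^\flat(Z_n)$ is negligible and that $\mathrm EG_n=O(n^{-r})$. Let $G^I$ be $G_{|I|n}$ computed on the union of the blocks in $I$, and set

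$$V_n=\hat H-\frac1{j!}\sum_I(-1)^{j-|I|}|I|^{j/2}G^I .$$

By (5), both terms differ negligibly from $\tilde H(Z_n^{(1)},\ldots,Z_n^{(j)})$. Hence $V_n$ is negligible, and $\mathrm EV_n=H(\mu_n)+O(n^{-r})$. □

### 5.2. Proof of Lemma 2.2

Suppose that $R_n-Z_n=O_*(n^{-c})$ and that $P(R_n\in A)=\Phi(A)+O(n^{-r})$. Let $L$ be an integer of order $n^a$, with $a>0$ small, and put $m=\lfloor n/L\rfloor$ and $s=L^{-1/2}$.

Arrange $mL$ observations in $m$ rows of length $L$. Select one observation uniformly from each row, independently across rows. Let $R^\dagger$ and $Z^\dagger$ be $R_m$ and $Z_m$ computed on the selection, and put

$$U_L=P(R^\dagger\in A\mid W_1,\ldots,W_n)-\Phi(A).$$

This is a statistic. The selected observations are unconditionally i.i.d. with law $P$, so $\mathrm EU_L=O(m^{-r})$.

Given the data, $Z^\dagger$ is a sum of $m$ independent vectors. Its conditional mean is $sZ_{mL}=sZ_n+O_*(m^{-1/2})$. Its conditional covariance is the average of the $m$ row covariance matrices, and so equals $(1-s^2)I+O_*(m^{-1/2})$. The conditional third absolute moments of the summands add up to $O_*(m^{-1/2})$.

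Write $\Phi_{s,z}=N(sz,(1-s^2)I)$. Lindeberg's replacement argument gives

$$\mathrm E\{g(Z^\dagger)\mid W_1,\ldots,W_n\}=\int g\,\mathrm d\Phi_{s,Z_n}+O_*(\|g\|_{C^3}m^{-1/2}).\tag{6}$$

Let $\varepsilon=m^{-c_1}$ with $c_1=\min(c/2,1/8)$. Mollification provides functions $g_\pm$ with values in $[0,1]$ and $C^3$ norms $O(\varepsilon^{-3})$ such that

$$g_-(z)\le1_A(x)\le g_+(z)\qquad\text{whenever }|x-z|\le\varepsilon,$$

and such that $g_+=g_-$ outside the $3\varepsilon$-neighbourhood of $\partial A$.

If $|sz|\le1$ and $s\le1/2$, the density $\mathrm d\Phi_{s,z}/\mathrm d\Phi$ is bounded in $L^2(\Phi)$. This neighbourhood then has $\Phi_{s,z}$-measure $O(\varepsilon^{1/2})$. The events $|sZ_n|>1$ and $|R^\dagger-Z^\dagger|>\varepsilon$ have probability $O(n^{-\infty})$. Applying (6) to $g_\pm$, we obtain

$$U_L=\Phi_{s,Z_n}(A)-\Phi(A)+O_*(m^{-c_1/2}).$$

By Mehler's formula, the coefficient of $s^i$ in $\Phi_{s,z}(A)$ is $(H_i^A)^\flat(z)$ for $i\ge1$. Differentiating the normal density shows that the derivative of order $j+1$ in $s$ is $O((1+|z|)^{j+1})$ for $|s|\le1/2$. Therefore

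$$U_L=\sum_{i=1}^jL^{-i/2}(H^A_i)^\flat(Z_n)+O_*(L^{-(j+1)/2}+m^{-c_1/2}).$$

Let $L_0=\lfloor n^a\rfloor$. Choose $w_1,\ldots,w_j$ solving the Vandermonde system $\sum_lw_ll^{-i}=1\{i=j\}$ for $1\le i\le j$, and put

$$G_n=L_0^{j/2}\sum_{l=1}^jw_lU_{l^2L_0}.$$

For small $a$, the difference $G_n-(H_j^A)^\flat(Z_n)$ is negligible, and $\mathrm EG_n=O(n^{aj/2-(1-a)r})$. Letting $a$ tend to zero gives $\beta(H_j^A)\ge r$. □

### 5.3. Proof of Lemma 2.3

It suffices to define $R_n^*$ for large $n$. Let $S_m-Z_m=O_*(m^{-c})$.

*Step 1: choice of constants.* Fix an integer $J_0$ with $cJ_0/2\ge3K+1$. In each degree $1\le j\le J_0$, the spaces $\{H:\sigma(H)\ge r\}$ form a finite chain. Choose a basis such that each of these spaces is spanned by a subset of it. List the basis elements of all these degrees as $H_{(i)}$, with degrees $j_i$. Define polynomials $e_i$ by

$$\sum_{1\le|\nu|\le J_0}\frac{t^\nu}{\nu!}\mathrm{He}_\nu(x)=\sum_iH_{(i)}(t)e_i(x).$$

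By (1), $\mathrm E\{g(\Gamma)e_i(\Gamma)\}$ is the coordinate of $H^g_{j_i}$ on $H_{(i)}$. Hence

$$\mathrm E\{g(\Gamma)e_i(\Gamma)\}\ne0\quad\Longrightarrow\quad\sigma(H_{(i)})\ge\inf_j\sigma(H_j^g).\tag{7}$$

Put $r_i=\min\{K,\sigma(H_{(i)})\}$. Choose negligible statistics $V_{i,m}$ with $\mathrm EV_{i,m}=H_{(i)}(\mu_m)+O(m^{-r_i+\delta/2})$.

We shall use $N=\lfloor n^\varepsilon\rfloor$ main blocks of size $m\sim n/N$. Put

$$t=\sqrt N\mu_m,\qquad b_i=H_{(i)}(t)-N^{j_i/2}\mathrm EV_{i,m}.$$

Take $\varepsilon>0$ so small that

$$m^{-c}=O(N^{-1}),\quad t=O(n^{-c/2}),\quad N^{j_i/2}V_{i,m}=O_*(N^{-1}),\quad b_i=O(n^{-r_i+\delta}).\tag{8}$$

Then $t$ and all the $b_i$ are also $O(N^{-1/2})$.

Next fix an integer $J_1$ with $N^{-J_1/2}=O(n^{-2K})$, and set

$$a=\frac1{32J_0J_1},\qquad m=\left\lfloor\frac n{N+N^{1-a/2}}\right\rfloor .$$

Divide the blocks that remain after the first $N$ into *groups* of $\lceil N^{1-a}\rceil$ blocks. The number of available groups tends to infinity, and we shall use only a bounded number of them.

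*Step 2: a density expansion.* With $\Gamma$ independent of the data, define

$$R^{(0)}=N^{-1/2}\sum_{l=1}^NS_m^{(l)}+N^{-1/4}\Gamma .$$

This is a root, by (8) and because $Z_{Nm}-Z_n$ is negligible.

The moments of $S_m$ are bounded and its covariance is $I+O(N^{-1})$. For some $c_0>0$, the characteristic function of $R^{(0)}$ is therefore bounded in modulus by $e^{-|u|^2/4}$ on $|u|\le c_0\sqrt N$. Everywhere it is bounded by $\exp(-N^{-1/2}|u|^2/2)$. Its absolute integral over $|u|>\log n$ is thus $O(n^{-\infty})$.

On $|u|\le\log n$, and for any fixed $J$, the characteristic function equals

$$\exp\Big\{-\tfrac12|u|^2+\mathrm it'u+\sum_{2\le|\nu|\le J}\frac{\kappa_\nu}{\nu!}(\mathrm iu)^\nu+O\big(N^{-(J-1)/2}|u|^{J+1}\big)\Big\}.$$

The $\kappa_\nu$ with $|\nu|=2$ are the entries of $\operatorname{cov}(S_m)-I+N^{-1/2}I$. For $|\nu|\ge3$, $\kappa_\nu$ is $N^{1-|\nu|/2}$ times a cumulant of $S_m$. All of them are $O(N^{-1/2})$.

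Expand $e^{\mathrm it'u}$ to order $J_0$, and the exponential of the sum to order $J$, with $J$ large. Fourier inversion approximates the density of $R^{(0)}$, with uniform error $O(n^{-3K})$, by

$$\phi\Big\{1+\sum_iH_{(i)}(t)e_i+D^\circ\Big\}.\tag{9}$$

Here $D^\circ$ is a polynomial of bounded degree with $\int D^\circ\phi=0$. Its coefficients are fixed polynomials in $(t,\kappa)$, of degree at most $J_0$ in $t$, in which every monomial contains a factor $\kappa_\nu$. Integrating over $|x|\le n^{K/q}$ and using moment bounds outside this ball shows that the error is $O(n^{-2K})$ in $L^1$.

*Step 3: estimable coefficients.* Say that a deterministic quantity, depending on $n$ and $P$, belongs to $\mathcal E(\lambda)$ if it has an exactly unbiased estimator that uses a bounded number of groups and is $O_*(N^{-\lambda})$. These classes are vector spaces. Using disjoint groups shows that

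$$\mathcal E(\lambda)\,\mathcal E(\lambda')\subset\mathcal E(\lambda+\lambda').$$

The mean of the block roots in one group, multiplied by $\sqrt N$, shows that the coordinates of $t$ lie in $\mathcal E(-a/2)$. Their sample covariance shows that $\kappa_\nu\in\mathcal E(1/4)$ for $|\nu|=2$. The same holds for $|\nu|\ge3$, since a cumulant is a polynomial in moments and so has an unbiased estimator that is $O_*(1)$. Finally, $N^{j_i/2}\mathrm EV_{i,m}\in\mathcal E(1)$ by (8).

Put $B=\sum_ib_ie_i$. By the choice of $a$, the coefficients of $B,B^2,\ldots,B^{J_1}$ lie in $\mathcal E(-1/64)$. By (9), $R^{(0)}$ has the following property with $\lambda=1/8$.

> $(\mathrm P_\lambda)$ The statistic is a root that uses a bounded number of groups. Its law is within $O(n^{-2K})$ in total variation of the signed density $f=\phi(1+B+D)$, where $D$ is a polynomial of bounded degree with $\int D\phi=0$ and with coefficients in $\mathcal E(\lambda)$.

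*Step 4: removal of $D$.* Let $R$ satisfy $(\mathrm P_\lambda)$ with $\lambda\ge1/8$. We construct a statistic satisfying $(\mathrm P_{\lambda+1/16})$.

Since $\int D\phi=0$, the polynomial $D$ is a combination of the $\mathrm{He}_\nu$ with $\nu\ne0$. Also $\mathrm{He}_\nu\phi=(-\partial)^\nu\phi$. There is therefore a polynomial vector field $\xi_0$, depending linearly on $D$, with $\operatorname{div}(\phi\xi_0)=\phi D$. Put

$$\xi=\xi_0\sum_{i=0}^{J_1-1}(-B)^i .$$

Its coefficients lie in $\mathcal E(\lambda-1/64)$. As $b_i=O(N^{-1/2})$, the choice of $J_1$ gives

$$\operatorname{div}\{\phi(1+B)\xi\}=\phi D+O(n^{-2K})\quad\text{in }L^1.\tag{10}$$

Let $\hat\xi$ be the unbiased estimator of $\xi$ supplied by the definition of $\mathcal E$, computed from groups not yet used. Fix a smooth compactly supported function $\chi$ equal to one near the origin, and put $v(x)=\chi(x/\log n)\hat\xi(x)$. If some coefficient of $\hat\xi$ exceeds $N^{-\lambda/2}$ in absolute value, put $v=0$ instead. This event has probability $O(n^{-\infty})$. Define

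$$R'=R+v(R).$$

The field $v$ and each of its derivatives are bounded by $N^{-\lambda/2}$ times a power of $\log n$. In particular, $R'$ is a root.

Condition on $v$, which is independent of $R$. For $0\le s\le1$, the map $\Psi_s(x)=x+sv(x)$ is a diffeomorphism. Its action on densities,

$$\Psi_{s\#}g=(g/\det\nabla\Psi_s)\circ\Psi_s^{-1},$$

is uniformly bounded on each Sobolev space $W^{l,1}$. Differentiating against a test function gives

$$\partial_s^l\,\Psi_{s\#}f=(-1)^l\sum_{|\nu|=l}\frac{l!}{\nu!}\,\partial^\nu\Psi_{s\#}(v^\nu f).$$

The $L^1$ norm of this expression is $O(N^{-l\lambda/2})$, which is $O(n^{-2K})$ for a large fixed $l$.

Apply Taylor's formula in $s$ and average over $v$. In the resulting terms, replacing $v$ by $\hat\xi$ costs $O(n^{-\infty})$. Random maps do not increase total variation, so the error in $(\mathrm P_\lambda)$ does not grow. Up to $O(n^{-2K})$, the law of $R'$ therefore has density

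$$f-\operatorname{div}(\xi f)+\sum_{2\le|\nu|<l}\frac{(-1)^{|\nu|}}{\nu!}\partial^\nu\{(\mathrm E\hat\xi^\nu)f\}.$$

By (10), this equals $\phi(1+B+D')$ to the same accuracy, where

$$\phi D'=-\operatorname{div}(\phi D\xi)+\sum_{2\le|\nu|<l}\frac{(-1)^{|\nu|}}{\nu!}\partial^\nu\{(\mathrm E\hat\xi^\nu)f\}.$$

The function $D'$ is a polynomial of bounded degree, and $\int D'\phi=0$. The coefficients of $\mathrm E\hat\xi^\nu$ lie in $\mathcal E(|\nu|(\lambda-1/64))$, because those of $\hat\xi^\nu$ estimate them without bias. The coefficients of $D'$ thus lie in

$$\mathcal E(2\lambda-3/64)\subset\mathcal E(\lambda+1/16),$$

as required.

*Step 5: conclusion.* After a fixed number of repetitions of Step 4, we have $N^{-\lambda}=O(n^{-2K})$. The law of the resulting root $R_n^*$ is then within $O(n^{-2K})$ of $\phi(1+B)$. Both measures have bounded absolute moments of every order, so the Cauchy–Schwarz inequality gives

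$$\mathrm Eg(R_n^*)-\mathrm Eg(\Gamma)=\sum_ib_i\,\mathrm E\{g(\Gamma)e_i(\Gamma)\}+O(n^{-K}),$$

uniformly over $|g(x)|\le(1+|x|)^h$. Now (7) and (8) yield (2). □

### 5.4. Proof of Theorem 3.1

We use the generalized jackknife of Schucany *et al.* (1971) in the following form.

**Lemma 5.1.** *Let $w_1,\ldots,w_J$ satisfy $\sum_lw_l=1$ and $\sum_lw_ll^{-i}=0$ for $1\le i<J$. Let $\bar Y_u$ be the mean of $u$ i.i.d. vectors with expectation $y$ and finite moments of order $J+1$. If the derivatives of $F$ of order $J+1$ are bounded by $M$, then*

$$\Big|\sum_lw_l\mathrm EF(\bar Y_{lu})-F(y)\Big|\le CM\max_l\mathrm E|\bar Y_{lu}-y|^{J+1},$$

*where $C$ depends only on $J$ and the dimension.*

*Proof.* Expand $F$ about $y$ to order $J$. Each central moment of $\bar Y_u$ of order between $1$ and $J$ is a polynomial in $1/u$ of degree less than $J$, with no constant term. The weights remove these terms. □

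We also need a bound on the bias of $\psi$. If $\tilde\eta$ is deterministic and $\|\tilde\eta_j-\eta_j\|_\infty=O(k^{-s_j/d})$ for each $j$, then

$$\mathrm E_P\psi(W,\theta,\tilde\eta(X))=O(k^{-\gamma}).\tag{11}$$

Indeed, in a Taylor expansion of sufficiently high order, each term $\mathrm E\{B_{\nu,P}(\tilde\eta-\eta)^\nu\}/\nu!$ either vanishes or has this order, and so does the remainder. If $\gamma=\infty$, read $\gamma$ as an arbitrarily large number here and in the construction below.

*Construction of a root.* Fix $a>0$ with $(1-a)\gamma>1/2$, and put

$$c=\min\{a/8,\ (1-a)\min_js_j/d\},\qquad u=\lfloor n^{1-c}\rfloor .$$

Partition $[0,1]^d$ into $k\asymp n^{1-a}$ equal cubes. On each cube $Q$, let $z(x)$ list the monomials of degree at most $\max_js_j$ in coordinates rescaled to the unit cube. Consider

$$Y_{Q,j}=k\,1\{X\in Q\}\,\big(\tilde U_j\,z(X)z(X)',\ U_j\,z(X)\big).$$

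By (C1), its expectation lies in a fixed compact set of pairs $(M,y)$ with $M$ positive definite. Let $\Upsilon$ be smooth, compactly supported and equal to $M^{-1}y$ on this set.

On $Q$, define $\bar\eta_j=z'\Upsilon(\mathrm EY_{Q,j})$. This is a weighted least squares projection of $\eta_j$. The projection reproduces polynomials and is bounded in the supremum norm, so $\|\bar\eta_j-\eta_j\|_\infty=O(k^{-s_j/d})$.

For $1\le l\le J$, define $\hat\eta^{(l)}$ in the same way, with $\mathrm EY_{Q,j}$ replaced by its average over the first $lu$ observations. By Rosenthal's inequality, each average has error $O_*((k/u)^{1/2})$. Taking the maximum over the cubes costs an arbitrarily small power of $n$, and hence

$$\|\hat\eta^{(l)}-\eta\|_\infty=O_*(n^{-c}).\tag{12}$$

Put $\hat\psi(w)=\sum_lw_l\psi(w,\theta,\hat\eta^{(l)}(x))$. Apply Lemma 5.1 for each fixed $w$, and then apply (11) to $\bar\eta$. For large $J$ we get

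$$\mathrm E(P\hat\psi)=O\big(k^{-\gamma}+(k/u)^{(J+1)/2}\big)=O(k^{-\gamma}).\tag{13}$$

Replacing one training observation changes $\hat\eta^{(l)}$ by $O(k/u)$ on at most two cubes. The gradient of $e\mapsto\mathrm E\{\psi(W,\theta,e)\mid X=x\}$ is Lipschitz and vanishes at $\eta(x)$. By (12), replacing an observation by an independent copy therefore changes $P\hat\psi$ by $O_*(u^{-1}n^{-c})$. Burkholder's inequality for the Doob martingale gives

$$\sqrt n\,\{P\hat\psi-\mathrm E(P\hat\psi)\}=O_*\big((n/u)^{1/2}n^{-c}\big)=O_*(n^{-c/2}).\tag{14}$$

Use $2u$ further observations to estimate $\Sigma_P$. Half of them estimate $\eta$, and the other half give the empirical second moment matrix of $\psi$. Raising its eigenvalues to the lower bound in (C3) gives $\hat\Sigma$, with $\hat\Sigma^{-1/2}-\Sigma_P^{-1/2}$ negligible.

Let $S_n$ be $\hat\Sigma^{-1/2}$ times the normalized sum of $\hat\psi$ over all remaining observations. By (12)–(14) and a conditional application of Rosenthal's inequality, $S_n$ is a root. Since $\hat\Sigma$ is independent of the sum,

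$$\mu_n=O(n^{1/2-(1-a)\gamma}).$$

Taking $V_n=0$ and using Theorem 2.1 gives $\beta(H)\ge j\{(1-a)\gamma-1/2\}$. Let $a$ tend to zero.

*The lower bound on the error.* Assume (C4), and let $H$ have degree $j$ with $H(b)\ne0$. Let $G_n-H^\flat(Z_n)$ be negligible. We work at $\theta=T(P_0)$ and along the sequence $n=2^{ld}$.

Divide $Q_0$ into cubes $Q$ of volume $1/n$. Fix a smooth function $v$ supported inside the unit cube, with $\int v=0$ and $\int v^{|\nu|}>0$, and let $v_Q$ be its rescaling to $Q$. For a small constant $c_0$, put

$$a_i=c_0n^{-s_i/d},\qquad\tau=\prod_ia_i^{\nu_i}=c_0^{|\nu|}n^{-\gamma}.$$

Given multi-indices $\omega_Q\le\nu$, set $h_i=a_i\sum_Q\omega_{Q,i}v_Q$. By (C4), every $P_h$ lies in $\mathcal P$, has parameter $\theta$ and has uniform covariates.

Define probability measures $\pi_0,\pi_1$ from the negative and positive parts in

$$\sum_{\omega\le\nu}(-1)^{|\nu|-|\omega|}\binom\nu\omega\delta_\omega=2^{|\nu|-1}(\pi_1-\pi_0).$$

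The left side is a finite difference operator. For smooth $F$, therefore,

$$\int F(a_1\omega_1,\ldots,a_p\omega_p)\,\mathrm d(\pi_1-\pi_0)=2^{1-|\nu|}\tau\times\Big(\text{an average of }\partial^\nu F\text{ over }\prod_i[0,\nu_ia_i]\Big).\tag{15}$$

Draw the $\omega_Q$ independently from $(1-\lambda)\pi_0+\lambda\pi_1$, and then draw the sample from $P_h$. Write $\mathrm E_\lambda$ for the resulting expectation, and put $M(\lambda)=\mathrm E_\lambda G_n$. Then

$$|M(\lambda)|\le\sup_P|\mathrm E_PG_n|,\qquad0\le\lambda\le1.\tag{16}$$

Condition on which cube, if any, contains each $X_i$. The law of this allocation does not depend on $\lambda$, and the data in different cubes are conditionally independent. The $N_Q$ observations in $Q$ have a joint density $f_{Q,\lambda}$ relative to their law under $P_0$, and this density is affine in $\lambda$. The score

$$\ell_Q=(f_{Q,1}-f_{Q,0})/f_{Q,\lambda}$$

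has conditional mean zero. Applying (15) to a product of $N_Q$ factors $L\in[1/2,2]$ gives $|\ell_Q|\le\tau C^{N_Q}$.

Differentiating the product of the densities, we find

$$M^{(j)}(\lambda)=\mathrm E_\lambda(G_n\Xi),\qquad\Xi=\sum\ell_{Q_1}\cdots\ell_{Q_j},$$

where the sum is over ordered $j$-tuples of distinct cubes. Products indexed by different sets of cubes are orthogonal, and $N_{Q_1}+\cdots+N_{Q_j}$ is binomial with mean $j$. Hence

$$\mathrm E_\lambda\Xi^2=O((n\tau^2)^j).\tag{17}$$

Let $Z^\circ=n^{-1/2}\sum_i\iota_{P_0}(W_i)$. Uniformly in $h$, we have $\|\iota_{P_0}-\iota_{P_h}\|_\infty\to0$, and $\sqrt n\,P_h\iota_{P_0}\to0$ by (11). Thus $\mathrm E_\lambda\{G_n-H^\flat(Z^\circ)\}^2\to0$ uniformly in $\lambda$. With (17), this gives

$$M^{(j)}(\lambda)=\mathrm E_\lambda\{H^\flat(Z^\circ)\Xi\}+o((\sqrt n\tau)^j).\tag{18}$$

To evaluate the main term, define

$$F_Q(y,y')=\Sigma_{P_0}^{-1/2}\,\mathrm E_{P_0}\big\{L(W,yv_Q(X))\,\psi(W,\theta,\eta_{P_0}(X)+y'v_Q(X))\ \big|\ X\in Q\big\}.$$

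The derivatives of $F_Q$ are bounded on a fixed neighbourhood of the origin, uniformly in $Q$ and $n$. Let $\zeta_Q$ be the contribution of $Q$ to $Z^\circ$. The conditional expectation of $\zeta_Q\ell_Q$ is $n^{-1/2}N_Qb_Q$, where $b_Q$ is the left side of (15) for $F=F_Q(\cdot,0)$.

For $y$ sufficiently close to zero, the law $P_{yv_Q}$ belongs to the model and has parameter $\theta$. The estimating equation then gives $F_Q(y,y)=F_Q(0,0)$. The minimality of $\nu$ gives $\partial_{y'}^{\omega}F_Q(y,y)=0$ for every $\omega\le\nu$ other than $0$ and $\nu$. Write $\partial_y=(\partial_y+\partial_{y'})-\partial_{y'}$ and expand. Only one term survives:

$$\partial_y^\nu F_Q(0,0)=(-1)^{|\nu|}\partial_{y'}^\nu F_Q(0,0)=(-1)^{|\nu|}\,n\,\Sigma_{P_0}^{-1/2}\int_QB_{\nu,P_0}v_Q^{|\nu|}.$$

Use (15), and approximate $B_{\nu,P_0}$ in $L^1$ by dyadic step functions. It follows that

$$b_Q=O(\tau),\qquad n^{-1}\sum_Qb_Q=\tau\{c_\nu b+o(1)\},\qquad c_\nu=(-1)^{|\nu|}2^{1-|\nu|}\int v^{|\nu|}\ne0 .$$

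Now expand $H^\flat(Z^\circ)$ in the contributions of the cubes and of the complement of $Q_0$. A monomial is conditionally orthogonal to $\ell_{Q_1}\cdots\ell_{Q_j}$ unless it involves each of $\zeta_{Q_1},\ldots,\zeta_{Q_j}$. Since the degree is $j$, only $j!\,\tilde H(\zeta_{Q_1},\ldots,\zeta_{Q_j})$ remains. Also $\mathrm E(N_{Q_1}\cdots N_{Q_j})=n(n-1)\cdots(n-j+1)/n^j$, which tends to one. Adding the $O(n^{j-1})$ tuples with a repeated cube has no effect on the leading term, so (18) becomes

$$M^{(j)}(\lambda)=(\sqrt n\tau)^j\{j!\,c_\nu^jH(b)+o(1)\},$$

uniformly in $\lambda$.

The $j$th difference of $M$ over the points $0,1/j,\ldots,1$ equals $j^{-j}M^{(j)}(\lambda)$ for some $\lambda$. By (16), $\sup_P|\mathrm E_PG_n|$ is at least a positive constant times $n^{-j(\gamma-1/2)}$ for large $n$ in our sequence. Hence $\beta(H)\le j(\gamma-1/2)$.

Since $B_{\nu,P_0}$ is not a.e. zero, some dyadic cube gives $b\ne0$. The last assertions of the theorem follow from Corollary 2.1 and (3). □

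### 5.5. Proof of (4)

Write $\kappa(y)=y|y|$. From $\lfloor\sqrt n\rfloor$ reserved observations, compute the plug-in estimate $\hat s$ of the standard deviation of the influence function, truncated below at $1/2$. Its error is negligible. On the other $n'$ observations, let $\bar W_1$ and $\bar W_2$ be the coordinate means. Since $\kappa'$ is Lipschitz,

$$\hat s^{-1}\sqrt{n'}\,\{\bar W_1-\kappa(\bar W_2)-\theta\}$$

is a root with bias $O(n^{-1/2})$. Thus (C0) holds and $\beta(t)\ge1/2$.

*The order of the bias cannot be improved.* Suppose that $G_n-Z_n=O_*(n^{-c})$ and that $\mathrm EG_n=O(n^{-r})$ with $r>1/2$. Take $\theta=0$, and write the expectation of $G_n$ under $N((x,y)/\sqrt n,I)$ as $x+A_n(x,y)$. The Gaussian likelihood ratio and the Cauchy–Schwarz inequality under $N(0,I)$ show that $A_n$ is entire and is $O(n^{-c})$ on compact subsets of $\mathbb C^2$.

The curve $x=n^{-1/2}y|y|$ lies in the level set $T=0$. With $r'=\min(r,\frac12+c)$, it follows that

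$$A_n(0,y)+n^{-1/2}y|y|=O(n^{-r'}),\qquad-1\le y\le1.\tag{19}$$

The entire functions $a_n(y)=A_n(0,y)+n^{-1/2}y^2$ are uniformly bounded on the disc $|y|\le2$ and are $O(n^{-r'})$ on $[0,1]$. Let $\omega(y)$ be the harmonic measure of $[0,1]$ in the disc slit along this segment. The maximum principle for $\log|a_n|$ gives $a_n(y)=O(n^{-r'\omega(y)})$.

Since $\omega(y)\to1$ as $y\to0$, we have $a_n(y)=o(n^{-1/2})$ at some fixed $y\in(-1,0)$. But (19) gives $a_n(y)\sim2y^2n^{-1/2}$ there. This contradiction proves that $\beta(t)=1/2$.

*The squared bias can be estimated to every order.* Let $\chi$ be smooth, equal to zero on $[-1,1]$ and equal to one outside $[-2,2]$. Put

$$\kappa_n(y)=\kappa(y)\chi(n^{2/5}y),\qquad d_n(y)=\{\kappa(y)-\kappa_n(y)\}^2=y^4\{1-\chi(n^{2/5}y)\}^2 .$$

Both functions are smooth, and their derivatives of order $i\ge2$ are $O(n^{2(i-2)/5})$. Moreover, $\kappa-\kappa_n=O(n^{-4/5})$ and $\kappa'-\kappa_n'=O(n^{-2/5})$.

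Fix $K$, take $J$ large, and reduce $n'$ to the nearest multiple $J!\,u$ of $J!$. For a function $F$ and for $l\le J$, split the $n'$ observations into blocks of size $lu$ and average the values of $F$ at the block means of the second coordinate. Let $\hat F$ be the combination of these averages with the weights of Lemma 5.1. For large $J$, both $\hat\kappa_n$ and $\hat d_n$ have bias $O(n^{-K-1})$.

A second-order Taylor expansion of $\kappa_n$ shows that

$$S_n=\hat s^{-1}\sqrt{n'}\,(\bar W_1-\hat\kappa_n-\theta)$$

is a root. Its bias satisfies

$$\mu_n^2=(\mathrm E\hat s^{-1})^2\,n'\,d_n(m_2)+O(n^{-K}).$$

Let $\hat s_1,\hat s_2$ be copies of $\hat s$, independent of each other and of $\hat d_n$, and put $V_n=n'\hat d_n/(\hat s_1\hat s_2)$. Then $|V_n|=O(n^{-3/5})$ and $\mathrm EV_n=\mu_n^2+O(n^{-K})$. Theorem 2.1, applied with this root, gives $\beta(t^2)\ge K$. As $K$ is arbitrary, (4) follows. □

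## References

Amari, S. and Kawanabe, M. (1997) Information geometry of estimating functions in semi-parametric statistical models. *Bernoulli*, **3**, 29–54.

Baggerly, K.A. (1998) Empirical likelihood as a goodness-of-fit measure. *Biometrika*, **85**, 535–547.

Bartlett, M.S. (1937) Properties of sufficiency and statistical tests. *Proc. Roy. Soc. London Ser. A*, **160**, 268–282.

Beran, R. (1987) Prepivoting to reduce level error of confidence sets. *Biometrika*, **74**, 457–468.

Bertail, P. (2006) Empirical likelihood in some semiparametric models. *Bernoulli*, **12**, 299–331.

Birgé, L. and Massart, P. (1995) Estimation of integral functionals of a density. *Ann. Statist.*, **23**, 11–29.

Bravo, F., Escanciano, J.C. and Van Keilegom, I. (2020) Two-step semiparametric empirical likelihood inference. *Ann. Statist.*, **48**, 1–26.

Calonico, S., Cattaneo, M.D. and Farrell, M.H. (2022) Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli*, **28**, 2998–3022.

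Cattaneo, M.D., Farrell, M.H., Jansson, M. and Masini, R.P. (2024) Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators. arXiv:2301.00277.

Chen, S.X. and Cui, H. (2006) On Bartlett correction of empirical likelihood in the presence of nuisance parameters. *Biometrika*, **93**, 215–220.

Cordeiro, G.M. and Ferrari, S.L.P. (1991) A modified score test statistic having chi-squared distribution to order $n^{-1}$. *Biometrika*, **78**, 573–582.

DiCiccio, T., Hall, P. and Romano, J. (1991) Empirical likelihood is Bartlett-correctable. *Ann. Statist.*, **19**, 1053–1061.

Donoho, D.L. and Liu, R.C. (1991) Geometrizing rates of convergence, II. *Ann. Statist.*, **19**, 633–667.

Fan, K. (1953) Minimax theorems. *Proc. Natl. Acad. Sci. USA*, **39**, 42–47.

Hall, P. (1983) Inverting an Edgeworth expansion. *Ann. Statist.*, **11**, 569–576.

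Hall, P. and Jing, B.-Y. (1995) Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.*, **23**, 363–375.

He, S. and Lam, H. (2021) Higher-order expansion and Bartlett correctability of distributionally robust optimization. arXiv:2108.05908.

Hjort, N.L., McKeague, I.W. and Van Keilegom, I. (2009) Extending the scope of empirical likelihood. *Ann. Statist.*, **37**, 1079–1111.

Klaassen, C.A.J. (1987) Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.*, **15**, 1548–1562.

Lawley, D.N. (1956) A general method for approximating to the distribution of likelihood ratio criteria. *Biometrika*, **43**, 295–303.

Liu, L., Mukherjee, R., Newey, W.K. and Robins, J.M. (2017) Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018) Orthogonal machine learning: power and limitations. In *Proceedings of the 35th International Conference on Machine Learning*.

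Nishiyama, Y. and Robinson, P.M. (2000) Edgeworth expansions for semiparametric averaged derivatives. *Econometrica*, **68**, 931–979.

Nishiyama, Y. and Robinson, P.M. (2005) The bootstrap and the Edgeworth correction for semiparametric averaged derivatives. *Econometrica*, **73**, 903–948.

Owen, A.B. (1990) Empirical likelihood ratio confidence regions. *Ann. Statist.*, **18**, 90–120.

Polyanskiy, Y. and Wu, Y. (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Qiu, H. (2025) Model-agnostic bounds for augmented inverse probability weighted estimators' Wald-confidence interval coverage in randomized controlled trials. arXiv:2512.18898.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates. *Electron. J. Stat.*, **3**, 1305–1321.

Schucany, W.R., Gray, H.L. and Owen, D.B. (1971) On bias reduction in estimation. *J. Amer. Statist. Assoc.*, **66**, 524–533.
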